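\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ZD}{\mathrm{ZD}}
\newcommand{\CZD}{\mathrm{CZD}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A geodesically convex zonoid depth that determines the distribution
of Hermitian positive definite matrices}
\author{Claude}
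\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The zonoid depth of a random vector peaks at the mean, has convex central regions and determines the distribution. We construct a depth with all three properties on the manifold of Hermitian positive definite matrices, assuming only a first moment. First, we show that the intrinsic zonoid depth of Chau, Ombao and von Sachs need not decrease along geodesics from the mean, contrary to their main theorem. Monotonicity fails on every non-flat Hadamard manifold, and we recover it under a nondegeneracy condition with a sharp exponent. Second, we introduce a convex zonoid depth, which satisfies all six of their axioms on the whole manifold for every integrable distribution other than a point mass. It is computed by convex quadratic programming and, under a second moment, is estimated uniformly on each central region at a dimension-free root-$n$ rate. For data of diameter $\Delta$, its regions lie within $\min\{\Delta^3,2\Delta\}$ of the intrinsic zonoid regions. Up to a universal constant, no depth that is monotone about the mean has a better guarantee.
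\end{abstract}

\section{Introduction}\label{sec:1}

Multicenter trials, brain recordings and diffusion tensor images produce samples in which each observation is a covariance or spectral density matrix. A data depth orders such a sample from the center outward, and its upper level sets serve as central regions and as bootstrap confidence regions. If the results are not to depend on the coordinates of the underlying measurements, it is natural to work on the manifold of Hermitian positive definite (HPD) matrices with the affine-invariant Riemannian metric.

For vectors, the depth associated with the mean is the zonoid depth of Koshevoy and Mosler (1997). It requires one moment, its regions are compact and convex, and it loses no information, because it determines the distribution; see Mosler (2002). Chau, Ombao and von Sachs (2019), abbreviated COvS, transferred the definition to HPD matrices by replacing weighted averages with weighted intrinsic means. Their Theorem 3.1 asserts that, under a second moment, this intrinsic zonoid depth satisfies manifold versions of the four axioms of Zuo and Serfling (2000), with the intrinsic mean as unique deepest point. Their Theorem 3.3 adds two continuity properties on parts of the manifold. They also study a geodesic distance depth, which is centered at the intrinsic median.

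Much subsequent work extends the halfspace depth. Dai and Lopez-Pintado (2023) prove monotonicity of a metric halfspace depth under a geometric condition that holds in the constant curvature model spaces. Louvet and Paindaveine (2026) study an anchored version. They obtain root-$n$ bounds on several spaces, convex regions on the model spaces, and counterexamples to monotonicity elsewhere. The horospherical depth of Jiang, Chang and Mostajeran (2026) has convex regions on every Hadamard manifold, but their general uniqueness theorem for the deepest point needs strictly negative curvature, which excludes HPD matrices. These depths need no moments. On the other hand, their sample versions are discontinuous, and in flat space they reduce to the halfspace depth, which does not determine the distribution (Nagy, 2021). To our knowledge, no depth for distributions of HPD matrices has been shown both to have geodesically convex regions and to determine the distribution.

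The intrinsic zonoid depth cannot fill this gap. The monotonicity proof in COvS takes the regions to be geodesically convex, whereas sets of weighted intrinsic means need not be convex (cf.\ Dyer, Vegter and Wintraecken, 2015). We show that monotonicity itself fails, already for three real $2\times2$ matrices that are arbitrarily close together, and we give a condition under which the theorem of COvS is valid. Passing to geodesic convex hulls is not a practical remedy, as such hulls are poorly understood even for three points (Fletcher et al., 2011).

Our main contribution is a zonoid depth for which a stronger theorem is true. We form the Euclidean zonoid regions in the tangent space at the mean and enlarge them by a cubic term. A dimension-free estimate for the matrix logarithm shows that the enlarged regions are geodesically convex. Unlike a convex hull, the enlargement can be undone by an explicit formula, and so the depth determines the distribution. One moment suffices, and both continuity properties hold on the entire manifold.

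Section \ref{sec:2} collects the geometric and probabilistic tools. Section \ref{sec:3} examines the intrinsic zonoid depth, then defines the new depth and states the main results, Theorems \ref{thm:main}--\ref{thm:cont}. Section \ref{sec:4} treats convergence rates, the distance between the two families of regions, and computation. The proofs are in the appendix. Results of COvS are numbered as in the arXiv version.

\section{Preliminaries}\label{sec:2}

\subsection{Geometry of HPD matrices}

Let $\M$ be the set of $d\times d$ HPD matrices, with metric $\langle h_1,h_2\rangle_p=\Tr(p^{-1}h_1p^{-1}h_2)$ and distance $\delta_R(p,q)=\|\Log(p^{-1/2}qp^{-1/2})\|_F$. The congruences $x\mapsto a^*xa$, $a\in\mathrm{GL}(d,\mathbb{C})$, are isometries. The geodesics through $y$ are the curves $y^{1/2}\Exp(tV)y^{1/2}$ with $V$ Hermitian, and their speed is $\|V\|_F$. We write $\Exp_p,\Log_p$ for the Riemannian exponential and logarithm, which at $p=\Id$ are the matrix functions. Base points are omitted from norms and inner products, and $d_H$ is the Hausdorff distance.

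The space $\M$ is a Hadamard manifold with sectional curvature in $[-1/2,0]$. Some statements concern a general Hadamard manifold $\N$ with curvature in $[-\kappa,0]$, for which we keep the same notation. We use the following standard comparison facts; see Karcher (1977) and Bridson and Haefliger (1999). The distance between two geodesics is a convex function of time. The map $\Log_p$ is $1$-Lipschitz, and $\Exp_p$ has Lipschitz constant at most $\sinh(\sqrt\kappa r)/(\sqrt\kappa r)$ on the ball of radius $r$. The vector field $p\mapsto\Log_px$ has covariant derivative $-H_{p,x}$, where $H_{p,x}$ is the Hessian of $\frac12\delta_R(\cdot,x)^2$ at $p$. With $\rho=\delta_R(p,x)$, its eigenvalues lie between $1$ and $\sqrt\kappa\rho\coth(\sqrt\kappa\rho)$, so that
\begin{equation}\label{eq:hess}
I\preceq H_{p,x}\preceq\big(1+\min\{\sqrt\kappa\rho,\ \kappa\rho^2/3\}\big)I .
\end{equation}
Tangent vectors at two points $p,q$ are always compared by parallel transport along the geodesic $\gamma:[0,1]\to\N$ joining them. Integration along $\gamma$ gives
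\begin{equation}\label{eq:log}
\Log_px-\Log_qx=\bar H_x\Log_pq,\qquad \bar H_x:=\int_0^1H_{\gamma(t),x}\,dt .
\end{equation}
On $\M$, it follows that
\begin{equation}\label{eq:base}
\|\Log_px-\Log_qx\|\le(2+\delta_R(p,x))\,\delta_R(p,q)\qquad\text{if }\delta_R(p,q)\le1 .
\end{equation}
A set $S$ is \emph{star-shaped} about $m$ if it contains the geodesic segment $[m,y]$ for every $y\in S$.

\subsection{Probability distributions and the intrinsic mean}

Let $P_k(\N)$ be the set of distributions with finite $k$-th distance moment, and $W_1$ the Wasserstein distance on $P_1(\N)$. Convergence in $W_1$ is equivalent to weak convergence together with uniform integrability of the distance to a fixed point $o$ (Villani, 2009, Definition 6.8 and Theorem 6.9). For $X\sim\nu\in P_1(\N)$, the intrinsic mean $m=m(\nu)$ is the minimizer of the strongly convex function $p\mapsto\E[\delta_R(p,X)^2-\delta_R(o,X)^2]$, that is, the unique zero of $p\mapsto\E\Log_pX$. It satisfies
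\begin{equation}\label{eq:mean}
\delta_R(p,m(\nu))\le\|\E\Log_pX\|,\qquad \delta_R(m(\nu),m(\nu'))\le W_1(\nu,\nu').
\end{equation}
The first bound follows from \eqref{eq:hess} and \eqref{eq:log} with $q=m$. The second is Theorem 6.3 of Sturm (2003). Throughout we write
\[
Z:=\Log_mX,\qquad\text{so that }\E Z=0 .
\]
The \emph{diameter} of $\nu$ is that of its support. By \eqref{eq:mean}, if the diameter is at most $\Delta$, then the mean of any distribution on this support is within $\Delta$ of every support point.

\subsection{Zonoid regions in the tangent space}

For $0<\alpha\le1$, let $\W_\alpha$ be the set of weights $w=w(X)$ with $0\le w\le1/\alpha$ and $\E w=1$. For an integrable real function $T$ of $X$ with quantile function $F_T^{-1}$, we have the classical identities (Mosler, 2002; Rockafellar and Uryasev, 2002)
\begin{equation}\label{eq:Q}
Q_\alpha(T):=\alpha\max_{w\in\W_\alpha}\E[wT]=\int_{1-\alpha}^1F_T^{-1}(t)\,dt=\inf_{t\in\mathbb{R}}\{\alpha t+\E(T-t)_+\}.
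\end{equation}
Thus $|Q_\alpha(T)-Q_\alpha(T')|\le\E|T-T'|$ under any coupling, and $Q_\alpha(T)=Q_{1-\alpha}(-T)$ if $\E T=0$, where $Q_0:=0$. The Euclidean zonoid regions of $Z$ and their support functions are
\[
K_\alpha:=\{\E[wZ]:w\in\W_\alpha\},\qquad h_\alpha(u)=Q_\alpha(\langle u,Z\rangle)/\alpha .
\]
These sets are compact and convex, they decrease continuously in $\alpha$, and $K_1=\{0\}$. Moreover,
\begin{equation}\label{eq:sym}
\alpha h_\alpha(u)=(1-\alpha)h_{1-\alpha}(-u),\qquad 0<\alpha<1 .
\end{equation}
The function $L(\alpha):=Q_\alpha(\|Z\|)$ is continuous, nondecreasing and concave on $[0,1]$. By \eqref{eq:sym}, $K_\alpha$ lies in the ball of radius
\begin{equation}\label{eq:r}
r_\alpha:=L(\min\{\alpha,1-\alpha\})/\alpha ,
\end{equation}
and $r_\alpha$ is nonincreasing in $\alpha$. We put $\tau:=r_{1/2}$, the average of the larger half of the distances to the mean. Then $\E\|Z\|\le\tau\le2\E\|Z\|$, so $\tau=0$ only for a point mass.

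\section{Zonoid depth for HPD matrices}\label{sec:3}

\subsection{Depth properties}

Following COvS, a bounded nonnegative function $\mathrm{D}(\nu,y)$ is a \emph{proper} depth if it has the first four properties below. Here the center is always the intrinsic mean.

\medskip\noindent
\textbf{P.1} \emph{(Congruence invariance)} Applying one congruence to both $\nu$ and $y$ does not change $\mathrm{D}(\nu,y)$. On $\N$, congruences are replaced by isometries.

\smallskip\noindent
\textbf{P.2} \emph{(Maximality at center)} $\mathrm{D}(\nu,\cdot)$ is maximal at $m(\nu)$.

\smallskip\noindent
\textbf{P.3} \emph{(Monotonicity relative to center)} $\mathrm{D}(\nu,\cdot)$ is nonincreasing on each geodesic ray from $m(\nu)$. Equivalently, its upper level sets are star-shaped about $m(\nu)$.

\smallskip\noindent
\textbf{P.4} \emph{(Vanishing at infinity)} $\mathrm{D}(\nu,y)\to0$ as $\delta_R(o,y)\to\infty$.

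\smallskip\noindent
\textbf{P.5} \emph{(Continuity in $y$)} $\mathrm{D}(\nu,\cdot)$ is continuous on $\M$.

\smallskip\noindent
\textbf{P.6} \emph{(Uniform continuity in $\nu$)} If $W_1(\nu_n,\nu)\to0$, then $\sup_{y\in\M}|\mathrm{D}(\nu_n,y)-\mathrm{D}(\nu,y)|\to0$.

\subsection{Intrinsic zonoid depth}

The regions and the depth of COvS are
\[
D_\alpha(\nu):=\{m(w\nu):w\in\W_\alpha\},\qquad \ZD(\nu,y):=\sup\{\alpha:y\in D_\alpha(\nu)\},
\]
with $\sup\emptyset=0$. We begin with what is true of this depth. In part (ii), a region is star-shaped provided that its tangent counterpart is not too elongated in relation to the curvature.

\begin{theorem}\label{thm:pos}
Let $\nu\in P_1(\N)$.
\begin{enumerate}
\item[(i)] The regions $D_\alpha(\nu)=\{y:\ZD(\nu,y)\ge\alpha\}$ are compact. Properties \textbf{P.1}, \textbf{P.2} and \textbf{P.4} hold, and $m$ is the only deepest point.
\item[(ii)] Suppose $\nu\in P_2(\N)$. Let $a_\alpha$ and $b_\alpha$ be the maximum and minimum of $h_\alpha$ on the unit sphere, and let $v_\alpha=Q_\alpha(\|Z\|^2)/\alpha$. If $b_\alpha\ge\kappa v_\alpha a_\alpha$, then $D_\alpha(\nu)$ is star-shaped about $m$.
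\item[(iii)] Property \textbf{P.3} holds if $\nu$ has diameter at most $\Delta$ and
\[
\omega(\nu):=\min_{\|u\|=1}\E|\langle u,Z\rangle|\ \ge\ 2\kappa\Delta^3 .
\]
\end{enumerate}
\end{theorem}

On $\M$ the last condition reads $\omega(\nu)\ge\Delta^3$. For real matrices, the theorem should be applied to the totally geodesic submanifold that they form.

\begin{example}
Let $Z\sim N(0,\Sigma)$ on $\M$, which is the Riemannian log-normal model. Then $b_\alpha/a_\alpha=(\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma))^{1/2}$ for $\alpha<1$. Jensen's inequality gives $\E\exp(\|Z\|^2/(4\Tr\Sigma))\le\sqrt2$, and then $v_\alpha\le4\Tr(\Sigma)\log(\sqrt2/\alpha)$. For a fixed condition number, therefore, star-shapedness can fail only at levels that are exponentially small in $1/\Tr\Sigma$.
\end{example}

The next result shows that some such condition is needed, and that the exponent $3$ cannot be raised. Put
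\[
\ell(\Delta):=\frac{\Delta}{90}\tanh^2\frac{\Delta}{16}.
\]

\begin{theorem}\label{thm:neg}
\leavevmode
\begin{enumerate}
\item[(i)] The intrinsic zonoid depth on a Hadamard manifold satisfies \textbf{P.3} for all three-point distributions if and only if the manifold is flat.
\item[(ii)] Let $d\ge2$ and $\Delta>0$. There are a three-point distribution $\nu$ on $\M$ of diameter at most $\Delta$ and a level $\alpha$ such that $d_H(S,D_\alpha(\nu))\ge\ell(\Delta)$ for every nonempty set $S$ that is star-shaped about $m(\nu)$.
\item[(iii)] Let $d\ge2$. There is $c_d>0$ such that, for every $\Delta\in(0,1]$, \textbf{P.3} fails for some absolutely continuous $\nu$ on $\M$ of diameter at most $2\Delta$ with $\omega(\nu)\ge c_d\Delta^3$.
\end{enumerate}
\end{theorem}

Hence Theorem 3.1 of COvS does not hold as stated for any $d\ge2$. The continuity properties meet a separate obstacle, unrelated to curvature.

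\begin{example}\label{ex:disc}
Let $d=1$, and let $\log X$ be uniform on $\{0,1\}$ under $\nu$ and on $\{1/n,1\}$ under $\nu_n$. Then $\ZD(\nu,\cdot)$ jumps from $0$ to $1/2$ at $y=1$. At $y=e^{1/(2n)}$ we have $\ZD(\nu,y)\ge1/2$ and $\ZD(\nu_n,y)=0$. So \textbf{P.6} fails, even on the relative interior of the convex hull of the support, where Theorem 3.3 of COvS asserts it. A depth satisfying \textbf{P.5} or \textbf{P.6} must therefore differ from the zonoid depth even for commuting matrices.
\end{example}

\subsection{Convex zonoid depth}

The sets $\Exp_m(K_\alpha)$ are star-shaped about $m$, but they inherit the defects in Example \ref{ex:disc}, and they need not be convex. To see the latter, put
\begin{equation}\label{eq:BJ}
B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix},
\end{equation}
and let $\Log X$ be uniform on $\{\pm B,\pm J\}$. If $\Exp(K_{1/4})$ were convex, it would be a totally geodesic surface near $\Id$, and the span of $B$ and $J$ would be closed under double commutators. But $[B,[B,J]]=4(J-\Id)$ is outside this span. The following lemma shows that a cubic term restores convexity, with a constant independent of $d$.

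\begin{lemma}\label{lem:key}
For every $m\in\M$ and every nonempty compact convex set $K\subset T_m(\M)$, the function
\[
y\ \mapsto\ 6\dist(\Log_my,K)+\delta_R(m,y)^3
\]
is geodesically convex on $\M$.
\end{lemma}

Compensating a linearly growing Hessian error with a cubic term is a familiar device in Euclidean optimization (Nesterov and Polyak, 2006). The content of the lemma is the global estimate for the matrix logarithm that makes it applicable.

\begin{defn}\emph{(Convex zonoid depth)}
Let $\nu\in P_1(\M)$ have intrinsic mean $m$. With $r_\alpha$ as in \eqref{eq:r}, put $s_\alpha^3:=r_\alpha^3+(1-\alpha)\tau^3$. The convex zonoid region of level $\alpha\in(0,1]$ is
\[
C_\alpha(\nu):=\big\{y\in\M:\ 6\dist(\Log_my,K_\alpha)+\delta_R(m,y)^3\le s_\alpha^3\big\},
\]
and the convex zonoid depth is $\CZD(\nu,y):=\sup\{\alpha:y\in C_\alpha(\nu)\}$.
\end{defn}

The term $r_\alpha^3$ ensures that $C_\alpha(\nu)$ contains $\Exp_m(K_\alpha)$. The term $(1-\alpha)\tau^3$ makes the regions strictly nested.

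\begin{theorem}\label{thm:main}
For every $d\ge1$ and every $\nu\in P_1(\M)$, the convex zonoid depth satisfies \textbf{P.1}--\textbf{P.4}. It equals one at the intrinsic mean and nowhere else. Its regions $C_\alpha(\nu)=\{y:\CZD(\nu,y)\ge\alpha\}$ are compact and geodesically convex, and it decreases strictly along each ray from the mean for as long as it is positive.
\end{theorem}

The next theorem extends the characterization property of Koshevoy and Mosler (1997) to $\M$.

\begin{theorem}\label{thm:det}
If $\nu,\nu'\in P_1(\M)$ and $\CZD(\nu,\cdot)=\CZD(\nu',\cdot)$, then $\nu=\nu'$.
\end{theorem}

Finally, the continuity properties hold without any restriction on $y$, and the hypothesis of \textbf{P.6} is also necessary.

\begin{theorem}\label{thm:cont}
Suppose that $\nu\in P_1(\M)$ is not a point mass. Then $\CZD(\nu,\cdot)$ is continuous on $\M$, and for every sequence $(\nu_n)$ in $P_1(\M)$,
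\[
\sup_{y\in\M}|\CZD(\nu_n,y)-\CZD(\nu,y)|\to0\quad\Longleftrightarrow\quad W_1(\nu_n,\nu)\to0 .
\]
\end{theorem}

\begin{remark}
Atoms and lower-dimensional supports are allowed. Empirical distributions converge almost surely in $W_1$, so the sample depth is uniformly strongly consistent under a first moment. For a point mass, the depth is the indicator of that point.
\end{remark}

\section{Aspects of stability and accuracy}\label{sec:4}

\paragraph{Rates of convergence.}
A quantitative form of \textbf{P.6} is most easily stated for the fourth power of the depth, which induces the same ranks and the same family of regions.

\begin{theorem}\label{thm:rate}
Suppose that $\nu\in P_1(\M)$ is not a point mass. There is a constant $A$, depending only on $\tau$ and not on $d$, such that for all $\nu'\in P_1(\M)$,
\[
\sup_{y\in\M}|\CZD(\nu',y)^4-\CZD(\nu,y)^4|\le A\,W_1(\nu,\nu').
\]
If $\sigma^2=\E\|Z\|^2<\infty$ and $\hat\nu_n$ is the empirical distribution of $n$ independent draws from $\nu$, then
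\[
\E\sup_{y\in\M}|\CZD(\hat\nu_n,y)^4-\CZD(\nu,y)^4|\le\frac{A\,\sigma(1+\sigma)}{\sqrt n}.
\]
\end{theorem}

On $C_\alpha(\nu)$, both bounds hold for the depth itself, with $A/\alpha^3$ in place of $A$.

\paragraph{Distance to the intrinsic zonoid regions.}
By Theorem \ref{thm:neg}, a proper depth has to alter the regions of COvS. In the worst case, the convex zonoid depth alters them by the least possible order.

\begin{theorem}\label{thm:acc}
If $\nu\in P_1(\M)$ has diameter at most $\Delta$, then
\[
\sup_{0<\alpha\le1}d_H\big(C_\alpha(\nu),D_\alpha(\nu)\big)\le\min\{\Delta^3,2\Delta\}.
\]
There is a universal $c>0$ such that, for every $d\ge2$ and $\Delta>0$, no depth satisfying \textbf{P.3} achieves the bound $c\min\{\Delta^3,2\Delta\}$ for all such $\nu$.
\end{theorem}

\subsection{Computational effort}

Given a sample $x_1,\ldots,x_n$ and its intrinsic mean $m$, one computes $z_i=\Log_mx_i$ once and sorts the norms $\|z_i\|$, which yields every $s_\alpha$. Membership of $y$ in $C_\alpha$ is then decided by the convex quadratic program
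\[
\dist(\Log_my,K_\alpha)^2=\min\Big\{\Big\|\Log_my-\sum_{i=1}^n\lambda_iz_i\Big\|^2:\ 0\le\lambda_i\le\frac1{n\alpha},\ \sum_{i=1}^n\lambda_i=1\Big\}.
\]
By bisection in $\alpha$, $k$ such programs give the depth to within $2^{-k}$. Each new point $y$ costs one further matrix logarithm, compared with $n$ for $\ZD$. The regions with $\alpha<1$ have nonempty interior as soon as two observations differ, even if $n\le d^2$.

\section{Concluding remarks}

The intrinsic zonoid depth is proper when the data are concentrated and sufficiently nondegenerate, but not in general. The convex zonoid depth is proper for every integrable distribution, and it has the convexity and characterization properties of the Euclidean theory. It also has limitations. Being centered at the mean, it is not robust. Its definition refers to the length scale set by the curvature, and for widely dispersed data the cubic term dominates, so that the regions become close to geodesic balls. We have not optimized the constants or studied numerical performance.

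\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bartlett, P. and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 463--482.
\item Bony, J.-M. (1969). Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier} 19, 277--304.
\item Bridson, M. and A. Haefliger (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.
\item Chau, J., H. Ombao and R. von Sachs (2019). Intrinsic data depth for Hermitian positive definite matrices. \emph{J. Comput. Graph. Statist.} 28, 427--439. arXiv:1706.08289.
\item Dai, X. and S. Lopez-Pintado (2023). Tukey's depth for object data. \emph{J. Amer. Statist. Assoc.} 118, 1760--1772.
\item Dyer, R., G. Vegter and M. Wintraecken (2015). Riemannian simplices and triangulations. \emph{Geom. Dedicata} 179, 91--138.
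\item Fletcher, P. T., J. Moeller, J. Phillips and S. Venkatasubramanian (2011). Horoball hulls and extents in positive definite space. \emph{Algorithms and Data Structures (WADS)}. See also arXiv:0912.1580.
\item Jiang, Y., X. Chang and C. Mostajeran (2026). Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242.
\item Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 509--541.
\item Koshevoy, G. and K. Mosler (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25, 1998--2017.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Louvet, G. and D. Paindaveine (2026). Halfspace depth on metric spaces: axioms and geometry. arXiv:2612.28949.
\item Mosler, K. (2002). \emph{Multivariate Dispersion, Central Regions and Depth: The Lift Zonoid Approach}. Springer.
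\item Nagy, S. (2021). Halfspace depth does not characterize probability distributions. \emph{Statist. Papers} 62, 1135--1139.
\item Nesterov, Y. and B. Polyak (2006). Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 177--205.
\item Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 1443--1471.
\item Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 357--390.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Zuo, Y. and R. Serfling (2000). General notions of statistical depth function. \emph{Ann. Statist.} 28, 461--482.
\end{list}}

\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm:pos}}
\begin{proof}
\textbf{(i)} A point $y$ lies in $D_\alpha$ exactly when $0$ lies in the zonoid region of $\Log_yX$, that is, when $Q_\alpha(\langle u,\Log_yX\rangle)\ge0$ for all $u$. This condition is closed in $(\alpha,y)$. Hence $D_\alpha$ is closed and equals $\{\ZD\ge\alpha\}$. By \eqref{eq:mean},
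\begin{equation}\label{eq:rad}
\delta_R(m,m(w\nu))\le\|\E[wZ]\|\le r_\alpha,\qquad w\in\W_\alpha .
\end{equation}
This gives compactness and \textbf{P.4}. Also $D_1=\{m\}$, and \textbf{P.1} holds because means commute with isometries.

\medskip\noindent
\textbf{(ii)} We use the nearest-point argument for invariant sets of Bony (1969). Let $p\notin D_\alpha$, and let $y=m(w\nu)$, $w\in\W_\alpha$, be a nearest point of $D_\alpha$. We claim that
\begin{equation}\label{eq:obtuse}
\langle\Log_yp,\Log_ym\rangle\le0 .
\end{equation}
Put $H=\E[wH_{y,X}]\succeq I$, and write $\Log_yp=cHu$ with $c>0$ and $\|u\|=1$. Choose $w'\in\W_\alpha$ with $\langle u,\E[w'Z]\rangle=h_\alpha(u)\ge b_\alpha$. For $0\le t\le1$, the zero $y_t$ of the field $q\mapsto\E[((1-t)w+tw')\Log_qX]$ lies in $D_\alpha$. The field is $C^1$ in $(q,t)$ by \eqref{eq:hess} and dominated convergence, so the implicit function theorem gives $\dot y_0=H^{-1}\E[w'\Log_yX]$. Since $\delta_R(p,y_t)$ is smallest at $t=0$,
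\[
0\ge\langle\Log_yp,\dot y_0\rangle=c\,\langle u,\E[w'\Log_yX]\rangle .
\]
By \eqref{eq:log}, $\Log_yX=Z+\bar H_X\Log_ym$. With $H'=\E[w'\bar H_X]$, we obtain $\langle u,H'\Log_ym\rangle\le-b_\alpha$.

By \eqref{eq:rad} and Jensen's inequality, $\delta_R(m,y)\le a_\alpha\le\sqrt{v_\alpha}$. As $y$ is the mean of $w\nu$, we have $\E[w\delta_R(y,X)^2]\le\E[w\|Z\|^2]\le v_\alpha$. Along the geodesic $\gamma$ from $m$ to $y$, Minkowski's inequality gives $\E[w'\delta_R(\gamma(t),X)^2]\le(1+t)^2v_\alpha$. So by \eqref{eq:hess} both $H$ and $H'$ lie between $I$ and $(1+\frac79\kappa v_\alpha)I$. Consequently
\[
\langle Hu,\Log_ym\rangle\le-b_\alpha+\|H-H'\|\,a_\alpha\le-b_\alpha+\kappa v_\alpha a_\alpha\le0,
\]
which is \eqref{eq:obtuse}.

Since $\Log_y$ is $1$-Lipschitz, \eqref{eq:obtuse} implies $\delta_R(p,m)^2\ge\delta_R(p,y)^2+\delta_R(y,m)^2$. Since $\Log_p$ is $1$-Lipschitz,
\[
2\langle\Log_py,\Log_pm\rangle\ge\delta_R(p,y)^2+\delta_R(p,m)^2-\delta_R(y,m)^2>0 .
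\]
Thus any sufficiently short move from $p$ toward $m$ strictly reduces the distance to $y$, and hence to $D_\alpha$.

Now let $g(t)$ be the distance to $D_\alpha$ along a segment from a point of $D_\alpha$ to $m$. Suppose that $g(t_1)>0$, and let $t_0$ be the last time before $t_1$ at which $g=g(t_1)/2$. Then $g>g(t_0)$ on $(t_0,t_1]$, which contradicts the preceding paragraph. So $g\equiv0$.

\medskip\noindent
\textbf{(iii)} Let $\alpha<1$, $\|u\|=1$ and $T=\langle u,Z\rangle$. The weight $1+(1-\alpha)(\mathbf 1_{\{T>0\}}-\Pr(T>0))$ lies in $\W_\alpha$, because $2-\alpha\le1/\alpha$. Hence $h_\alpha(u)\ge(1-\alpha)\E T_+$, and $b_\alpha\ge(1-\alpha)\omega(\nu)/2$.

For $w\in\W_\alpha$, the function $\tilde w=(1-\alpha w)/(1-\alpha)$ is a probability density with respect to $\nu$, and $\E[wZ]=(1-\alpha)(\E[wZ]-\E[\tilde wZ])$. The support of $Z$ has diameter at most $\Delta$, so $a_\alpha\le(1-\alpha)\Delta$. Finally $v_\alpha\le\Delta^2$, and (ii) applies at every level.
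\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}
\begin{proof}
\textbf{(i)} The flat case is Theorem \ref{thm:pos}(iii) with $\kappa=0$. Otherwise, choose a point $y$ and a unit vector $e$ at $y$ whose Jacobi operator $R(\cdot,e)e$ is nonzero, and put $x_\pm=\Exp_y(\pm re)$. The Jacobi equation gives $H_{y,x_\pm}=I-\frac{r^2}3R(\cdot,e)e+O(r^3)$. Fix $r>0$ such that $H=\frac12(H_{y,x_+}+H_{y,x_-})\ne I$. As $H\succeq I$ and $He=e$, there is a unit vector $f\perp e$ with $Hf=\theta f$ and $\theta>1$. Choose $k>r\theta/(\theta-1)$, and set $\xi=ke+f$ and $x_0=\Exp_y\xi$.

Let $\nu_p$ have masses $p,p,1-2p$ at $x_+,x_-,x_0$. Then $y\in D_{2p}(\nu_p)\subseteq\mathcal S$, where $\mathcal S$ is the compact set of means of these three points with weights $\lambda_+,\lambda_-,\lambda_0$ such that $\lambda_\pm\le1/2$. If \textbf{P.3} held for every $\nu_p$, then $[y,m(\nu_p)]\subseteq\mathcal S$. Letting $p\to0$ would give $[y,x_0]\subseteq\mathcal S$.

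So, for $0<t<1$, the point $\Exp_y(t\xi)$ would be a mean with weights $\lambda_\pm=\frac12-\beta_\pm$ and $\lambda_0=\beta_++\beta_-$, where $\beta_\pm\ge0$. By \eqref{eq:log}, the equation of this mean is
\[
(\beta_--\beta_+)re+\lambda_0\xi-tH\xi=O(t^2+t\lambda_0),\qquad t\to0 .
\]
Its $f$-component gives $\lambda_0=\theta t+O(t^2)$. Its $e$-component then gives
\[
k(\theta-1)t=(\beta_+-\beta_-)r+O(t^2)\le r\theta t+O(t^2),
\]
which contradicts the choice of $k$.

\medskip\noindent
\textbf{(ii)} The map $x\mapsto\diag(x,\Id_{d-2})$ embeds the real positive definite $2\times2$ matrices in $\M$ isometrically and totally geodesically, and it preserves means. With the distance $\delta_R/\sqrt2$, these matrices form the product $\mathbb{R}\times\mathbb{H}^2$ of a line and the hyperbolic plane of curvature $-1$. The coordinates of $x$ are its height $\frac12\log\det x$ and $\bar x=x/\sqrt{\det x}$. Means are computed separately in the two factors.

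With $B,J$ from \eqref{eq:BJ} and $t=\Delta/4$, let
\[
x_\pm=\Exp(\pm tB),\qquad x_0=\Exp(tJ),\qquad q=\Exp(tJ/2).
\]
The points $x_\pm$ have height $0$, and $\bar x_\pm$ lie on a line $\Lambda\subset\mathbb{H}^2$, at distance $t$ on either side of $\Id$. The points $x_0$ and $q$ have heights $t$ and $t/2$. Their projections lie on one ray perpendicular to $\Lambda$ at $\Id$, at distances $t$ and $t/2$. The $\delta_R$-diameter of $\{x_+,x_-,x_0\}$ is at most $\sqrt{10}\,t<\Delta$.

Let $y$ be any weighted mean of these three points, with weights $\lambda_+,\lambda_-,\lambda_0$, and let $\varepsilon=\delta_R(y,q)/\sqrt2$. We claim that
\begin{equation}\label{eq:gap}
\varepsilon\ge\frac t{20}\tanh^2\frac t4 .
\end{equation}
We may assume $\varepsilon\le t/4$. Put $s=t/2-\varepsilon\ge t/4$. The height of $y$ is $t\lambda_0$, so $t\lambda_0\le s+2\varepsilon$ and $t(\lambda_++\lambda_-)\ge s$. Let $\eta,\rho_\pm,\rho_0$ be the hyperbolic distances from $\bar y$ to $\Lambda,\bar x_\pm,\bar x_0$. By the triangle inequality,
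\[
\eta\ge s,\qquad \rho_\pm\ge t-\varepsilon\ge2s,\qquad \rho_0\le s+2\varepsilon .
\]
Let $e$ be the unit vector at $\bar y$ pointing to the nearest point of $\Lambda$. By the trigonometry of hyperbolic right triangles, the angle between $e$ and $\Log_{\bar y}\bar x_\pm$ has cosine $\tanh\eta/\tanh\rho_\pm$. The $e$-component of the equation of the mean therefore yields
\[
\sum_\pm\lambda_\pm\,\rho_\pm\coth\rho_\pm\,\tanh\eta\ \le\ \lambda_0\rho_0 .
\]
Multiply by $t$, and use that $\rho\coth\rho$ is increasing and that $2\coth(2s)\tanh s=1+\tanh^2s$. This gives $s^2(1+\tanh^2s)\le(s+2\varepsilon)^2$. Since $\sqrt{1+a}\ge1+2a/5$ for $a\in[0,1]$, we get $\varepsilon\ge\frac s5\tanh^2s$, and \eqref{eq:gap} follows.

By \eqref{eq:gap}, the $\delta_R$-distance from $q$ to the set of all weighted means is at least $\frac{\sqrt2}{80}\Delta\tanh^2(\Delta/16)$, which exceeds $\frac32\ell(\Delta)$. Let $\nu$ have masses $\frac{1-\alpha}2,\frac{1-\alpha}2,\alpha$ at $x_+,x_-,x_0$, so that $x_0\in D_\alpha(\nu)$. As $\alpha\to0$, the mean $m(\nu)$ tends to $\Id$, and the midpoint $q_\alpha$ of $[m(\nu),x_0]$ tends to $q$. Fix $\alpha$ such that $\dist(q_\alpha,D_\alpha(\nu))\ge\frac32\ell(\Delta)$.

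Suppose that $S$ is star-shaped about $m(\nu)$ and $d_H(S,D_\alpha(\nu))<\ell(\Delta)$. Take $x\in S$ with $\delta_R(x,x_0)<\ell(\Delta)$. The midpoint of $[m(\nu),x]$ belongs to $S$, and by convexity of the distance it is within $\ell(\Delta)/2$ of $q_\alpha$. Thus $\dist(q_\alpha,D_\alpha(\nu))<\frac32\ell(\Delta)$, a contradiction.

\medskip\noindent
\textbf{(iii)} Take $\nu$ and $\alpha$ from (ii), and write $\ell=\ell(\Delta)$. Let $U$ be uniform on the unit ball of $T_m(\M)$ and independent of $X$. Let $\nu'$ be the law of $X'=\Exp_m(Z+\ell U/4)$, which is absolutely continuous and has mean $m$. Since $\Exp_m$ is $2$-Lipschitz on the ball of radius $2$, we have $\delta_R(X,X')\le\ell/2$, and $\nu'$ has diameter at most $2\Delta$. Jensen's inequality, applied conditionally on $U$, gives $\omega(\nu')\ge\frac\ell4\E|U_1|\ge c_d\Delta^3$, where $U_1$ is a coordinate of $U$.

If $w$ is a weight of level $\alpha$ for $\nu$, then $w'=\E[w(X)\mid X']$ is one for $\nu'$. Reweighting the law of $(X,X')$ by $w(X)$ couples $w\nu$ with $w'\nu'$, so $W_1(w\nu,w'\nu')\le\ell/2$. The same holds with the roles exchanged. By \eqref{eq:mean}, $d_H(D_\alpha(\nu),D_\alpha(\nu'))\le\ell/2$. By (ii), $D_\alpha(\nu')$ is not star-shaped about $m$.
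\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
After a congruence, $m=\Id$. Let $\gamma(t)=y^{1/2}\Exp(tV)y^{1/2}$ with $\|V\|_F=1$, and put $z(t)=\Log\gamma(t)$. We first show that
\begin{equation}\label{eq:acc}
\|z''(t)\|_F\le\tfrac12\|z(t)\|_F .
\end{equation}
It suffices to treat $t=0$. After a unitary conjugation, $y=\diag(y_1,\ldots,y_d)$ with $y_i=e^{\lambda_i}$. We have $\gamma'(0)=y^{1/2}Vy^{1/2}$ and $\gamma''(0)=y^{1/2}V^2y^{1/2}$. Differentiating $\Log\gamma=\int_0^\infty[(1+s)^{-1}\Id-(\gamma+s\Id)^{-1}]\,ds$ twice gives
\[
z''(0)=\int_0^\infty\big[R_s\gamma''(0)R_s-2R_s\gamma'(0)R_s\gamma'(0)R_s\big]\,ds,\qquad R_s=(y+s\Id)^{-1}.
\]
In coordinates,
\[
z''(0)_{ij}=\sum_kV_{ik}V_{kj}\int_0^\infty\frac{\sqrt{y_iy_j}}{(y_i+s)(y_j+s)}\,\frac{s-y_k}{s+y_k}\,ds
=\sum_kV_{ik}V_{kj}\,\Gamma(\lambda_i,\lambda_j,\lambda_k),
\]
where, by the substitution $s=e^\theta$,
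\[
\Gamma(a,b,c)=\frac14\int_{\mathbb{R}}\sech\frac{\theta-a}2\,\sech\frac{\theta-b}2\,\tanh\frac{\theta-c}2\,d\theta .
\]
For $c=(a+b)/2$ the integrand is odd about $c$, so $\Gamma=0$. H\"older's inequality with exponents $4,4,2$ gives
\[
|\partial_c\Gamma|\le\frac18\int_{\mathbb{R}}\sech^4\frac\theta2\,d\theta=\frac13 .
\]
Therefore $|\Gamma(\lambda_i,\lambda_j,\lambda_k)|\le\frac13(\max_l\lambda_l-\min_l\lambda_l)\le\frac{\sqrt2}3\|z(0)\|_F$. By the Cauchy--Schwarz inequality, $\sum_{i,j}(\sum_k|V_{ik}||V_{kj}|)^2\le\|V\|_F^4=1$. As $\sqrt2/3<1/2$, this proves \eqref{eq:acc}.

Next let $\|u\|_F\le1$ and $\phi(t)=6\langle u,z(t)\rangle+\|z(t)\|_F^3$. If $\gamma$ passes through $\Id$, then $z$ is affine and $\phi$ is convex. Otherwise $g=\|z\|_F^2=\delta_R(\Id,\gamma)^2$ is positive, and $g''\ge2$ by \eqref{eq:hess}. Hence
\[
(g^{3/2})''=\tfrac32g^{1/2}g''+\tfrac34g^{-1/2}(g')^2\ge3\|z\|_F ,
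\]
and $\phi''\ge0$ by \eqref{eq:acc}. Finally, $\dist(z,K)=\max_{\|u\|\le1}\{\langle u,z\rangle-\max_{k\in K}\langle u,k\rangle\}$. The function in the lemma is thus a supremum of geodesically convex functions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $C_\alpha=\{G_\alpha\le0\}$, where
\[
G_\alpha(y):=6\dist(\Log_my,K_\alpha)+\delta_R(m,y)^3-s_\alpha^3 .
\]
This function is jointly continuous in $(\alpha,y)$, and it is convex in $y$ by Lemma \ref{lem:key}. Since $K_\alpha$ and $r_\alpha$ are nonincreasing,
\begin{equation}\label{eq:mono}
G_\beta\le G_\alpha-(\alpha-\beta)\tau^3,\qquad0<\beta\le\alpha\le1 .
\end{equation}
It follows that $C_\alpha=\{\CZD\ge\alpha\}$ and that this set is closed and convex. From $r_\alpha\le L(1/2)/\alpha=\tau/(2\alpha)$ and $\frac18+\alpha^3(1-\alpha)\le1$ we get
\begin{equation}\label{eq:ball}
\delta_R(m,y)\le s_\alpha\le\tau/\alpha,\qquad y\in C_\alpha ,
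\end{equation}
so $C_\alpha$ is compact.

\smallskip\noindent
\textbf{P.1} An isometry maps the mean to the mean. Its differential is a linear isometry that carries $Z$, $K_\alpha$ and $\Log_my$ to their counterparts, so $G_\alpha(y)$ is unchanged.

\smallskip\noindent
\textbf{P.2} Since $s_1=0$ and $K_1=\{0\}$, we have $C_1=\{m\}$.

\smallskip\noindent
\textbf{P.3} Each region is convex and contains $m$. If $y$ has depth $\alpha\in(0,1)$, then $\tau>0$ by \eqref{eq:ball}, so $G_\alpha(m)<0$. By convexity, $G_\alpha<0$ on $[m,y]\setminus\{y\}$. By continuity in $\alpha$, these points have depth greater than $\alpha$.

\smallskip\noindent
\textbf{P.4} By \eqref{eq:ball}, $\CZD(\nu,y)\le\tau/\delta_R(m,y)$ for $y\ne m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
\begin{proof}
The depth determines the regions and the deepest point $m$. Hence it determines
\[
M_\alpha(u):=\max_{y\in C_\alpha}\big\{6\langle u,\Log_my\rangle+\delta_R(m,y)^3\big\},\qquad\|u\|=1 .
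\]
We claim that
\begin{equation}\label{eq:tight}
M_\alpha(u)=6h_\alpha(u)+s_\alpha^3 .
\end{equation}
The upper bound follows from $\langle u,z\rangle\le h_\alpha(u)+\dist(z,K_\alpha)$. For the lower bound, choose $k\in K_\alpha$ with $\langle u,k\rangle=h_\alpha(u)$, so that $\dist(k+tu,K_\alpha)=t$ for $t\ge0$. The function $t\mapsto6t+\|k+tu\|^3$ is at most $r_\alpha^3\le s_\alpha^3$ at $t=0$ and tends to infinity. It therefore equals $s_\alpha^3$ for some $t\ge0$. The point $\Exp_m(k+tu)$ then lies in $C_\alpha$ and attains \eqref{eq:tight}.

To separate the two terms in \eqref{eq:tight}, we compare the levels $\alpha$ and $1-\alpha$. The support functions cancel by \eqref{eq:sym}, as do the terms $\alpha(1-\alpha)\tau^3$, and we are left with
\begin{equation}\label{eq:invert}
\alpha M_\alpha(u)-(1-\alpha)M_{1-\alpha}(-u)=L(\alpha)^3\Big(\frac1{\alpha^2}-\frac1{(1-\alpha)^2}\Big),\qquad0<\alpha<\tfrac12 .
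\end{equation}
So the depth determines $L$ on $(0,1/2)$, and by continuity on $[0,1/2]$. It thus determines every $s_\alpha$, and then every $h_\alpha(u)$ by \eqref{eq:tight}. The rest is the Euclidean argument of Koshevoy and Mosler (1997). By \eqref{eq:Q}, the function $\alpha\mapsto\alpha h_\alpha(u)$ determines the law of $\langle u,Z\rangle$. The Cram\'er--Wold theorem gives the law of $Z$, and hence that of $X=\Exp_mZ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cont}}
\begin{proof}
\textbf{P.5} The sets $\{\CZD\ge\alpha\}$ are closed. Since $\tau>0$, \eqref{eq:mono} shows for $\alpha\ge0$ that $\{\CZD>\alpha\}=\bigcup_{\alpha<\beta\le1}\{G_\beta<0\}$, which is open.

\medskip\noindent
\textbf{P.6} This follows from the first bound of Theorem \ref{thm:rate}, whose proof does not use the present theorem.

\medskip\noindent
\textbf{Converse of P.6.} Suppose that the depths converge uniformly, and mark the quantities belonging to $\nu_n$ with $n$. Then $\CZD(\nu,m_n)\to1$. As $s_\alpha\to0$ for $\alpha\to1$, \eqref{eq:ball} gives $m_n\to m$. By \eqref{eq:base}, $\Log_{m_n}\to\Log_m$ uniformly on compact sets.

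For $0<\alpha<1$ and small $\eta>0$, eventually $C_{\alpha+\eta}\subseteq C^n_\alpha\subseteq C_{\alpha-\eta}$. By \eqref{eq:tight}, $M_\alpha(u)$ is continuous in $\alpha$, and so $M^n_\alpha(u)\to M_\alpha(u)$. Then \eqref{eq:invert} gives $L_n(\alpha)\to L(\alpha)$ for $\alpha<1/2$. The bounds $L_n(\alpha)\le L_n(1/2)\le L_n(\alpha)/(2\alpha)$ extend this to $\alpha=1/2$. Hence $\tau_n\to\tau$, $s^n_\alpha\to s_\alpha$ and $h^n_\alpha(u)\to h_\alpha(u)$.

Let $c=\sup_n\tau_n$, so that $\E\|Z_n\|\le c$. For $t>2c$, Markov's inequality and \eqref{eq:Q} give
\[
\limsup_n\E\big[\|Z_n\|\mathbf 1_{\{\|Z_n\|>t\}}\big]\le\limsup_nL_n(c/t)=L(c/t),
\]
which tends to $0$ as $t\to\infty$. Thus $(Z_n)$ is uniformly integrable, and its laws are relatively compact in $W_1$. Every limit has the support functions $h_\alpha$, and so equals the law of $Z$. It follows that $X_n=\Exp_{m_n}Z_n$ converges in law to $X$, with uniformly integrable distances to $m$. That is, $W_1(\nu_n,\nu)\to0$.
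\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
The constants $A_1,A_2$ below depend only on $\tau$, and primes refer to $\nu'$.

\medskip\noindent
\textbf{A deterministic bound.} Put
\[
\varepsilon:=\delta_R(m,m')+\sup_{\alpha,\ \|u\|=1}\big|Q_\alpha(\langle u,Z\rangle)-Q_\alpha(\langle u,Z'\rangle)\big|+\sup_\alpha|L(\alpha)-L'(\alpha)| .
\]
We show that
\begin{equation}\label{eq:stab}
\sup_y|\CZD(\nu,y)^4-\CZD(\nu',y)^4|\le A_2\min\{\varepsilon,1\}.
\end{equation}
As depths lie in $[0,1]$, we may assume $\varepsilon\le\min\{1,\tau/4\}$. For every level,
\[
d_H(K_\alpha,K'_\alpha)\le\varepsilon/\alpha,\qquad|r_\alpha-r'_\alpha|\le\varepsilon/\alpha,\qquad|\tau-\tau'|\le2\varepsilon\le\tau/2 .
\]
Fix $y$, and let $\alpha\ge\beta$ be its two depths; we may assume $\alpha>0$. Then $y\in C_\alpha\cup C'_\alpha$. By \eqref{eq:ball}, the numbers $\delta_R(m,y)$, $\delta_R(m',y)$, $r_\alpha$ and $r'_\alpha$ are at most $(2\tau+1)/\alpha$. The first two differ by at most $\varepsilon$, and \eqref{eq:base} gives $\|\Log_my-\Log_{m'}y\|\le(2\tau+3)\varepsilon/\alpha$. Comparing term by term, we find
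\[
|G_\alpha(y)-G'_\alpha(y)|\le A_1\varepsilon/\alpha^3 .
\]
One of these two values is nonpositive, so both are at most $A_1\varepsilon/\alpha^3$. By \eqref{eq:mono} and $\tau'\ge\tau/2$, it follows that $\beta\ge\alpha-8A_1\varepsilon/(\tau\alpha)^3$. Then $\alpha^4-\beta^4\le4\alpha^3(\alpha-\beta)\le32A_1\varepsilon/\tau^3$, which proves \eqref{eq:stab}.

\medskip\noindent
\textbf{The Wasserstein bound.} We may assume $W:=W_1(\nu,\nu')\le1$. By \eqref{eq:mean}, $\delta_R(m,m')\le W$. Under an optimal coupling, \eqref{eq:base} gives $\|Z-Z'\|\le(2+\|Z\|)W+\delta_R(X,X')$, so $\E\|Z-Z'\|\le(3+\tau)W$. Therefore $\varepsilon\le(7+2\tau)W$, and \eqref{eq:stab} applies.

\medskip\noindent
\textbf{An empirical process bound.} For independent copies $Y_1,\ldots,Y_n$ of a Euclidean random vector $Y$, let
\[
S(Y):=\sup_{\|u\|\le1,\ t\in\mathbb{R}}\Big|\frac1n\sum_{i=1}^nf_{u,t}(Y_i)-\E f_{u,t}(Y)\Big|,\qquad f_{u,t}(z):=(\langle u,z\rangle-t)_+-(-t)_+ .
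\]
We claim that
\begin{equation}\label{eq:emp}
\E S(Y)\le22\,(\E\|Y\|^2/n)^{1/2}.
\end{equation}
The proof is by Gaussian comparison, as in Bartlett and Mendelson (2002). Let $g_i,g_i'$ be independent standard normal variables. The class contains the zero function, so Gaussian symmetrization (Ledoux and Talagrand, 1991) gives
\[
\E S(Y)\le\frac{2\sqrt{2\pi}}n\,\E\sup_{u,t}\sum_ig_if_{u,t}(Y_i).
\]
Condition on the sample. Put $R_i=\|Y_i\|$ and $\rho^2=\sum_iR_i^2$, and let $\pi_i(t)$ be the projection of $t$ onto $[-R_i,R_i]$. The value $f_{u,t}(Y_i)$ is unchanged when $t$ is replaced by $\pi_i(t)$, and it is $1$-Lipschitz in each of $\langle u,Y_i\rangle$ and $t$. Hence the increments of $\sum_ig_if_{u,t}(Y_i)$ have variances no larger than those of $\sqrt2\sum_i(g_i\langle u,Y_i\rangle+g_i'\pi_i(t))$. By the Sudakov--Fernique inequality, its expected supremum is at most
\[
\sqrt2\Big(\rho+\E\sup_{t\ge0}\Big|\sum_ig_i'\min\{t,R_i\}\Big|\Big).
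\]
Discard the zero $R_i$ and arrange the others in increasing order. The numbers $\min\{t/R_i,1\}$ are then nonincreasing in $i$ and lie in $[0,1]$. By Abel summation, the last supremum is at most $\max_k|\sum_{i\le k}g_i'R_i|$, whose expectation is at most $2\rho$ by Doob's inequality. As $2\sqrt{2\pi}\cdot3\sqrt2<22$, this proves \eqref{eq:emp}.

\medskip\noindent
\textbf{The sample depth.} Take $\nu'=\hat\nu_n$ and $Z_i=\Log_mX_i$. Put $\eta=\|\frac1n\sum_iZ_i\|$ and $\bar R=\frac1n\sum_i\|Z_i\|$. By \eqref{eq:mean}, $\delta_R(m,m')\le\eta$. On the event $\{\eta\le1\}$, \eqref{eq:base} gives $\frac1n\sum_i\|Z_i-\Log_{m'}X_i\|\le(2+\bar R)\eta$. The last expression in \eqref{eq:Q} then yields
\[
\varepsilon\le(5+2\bar R)\eta+S(Z)+S(\|Z\|).
\]
Off this event the right-hand side exceeds one, so it always bounds $\min\{\varepsilon,1\}$. Since $\E\eta^2=\sigma^2/n$ and $\E\bar R^2\le\sigma^2$, its expectation is at most $(49+2\sigma)\sigma/\sqrt n$ by \eqref{eq:emp}. Now apply \eqref{eq:stab}.
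\end{proof}

\subsection{Proof of Theorem \ref{thm:acc}}
\begin{proof}
Let $w\in\W_\alpha$ and $y=m(w\nu)$. Both $m$ and $y$ are within $\Delta$ of every support point, and hence so is the segment $[m,y]$. By \eqref{eq:log}, $\E[wZ]=\E[w\bar H_X]\Log_my$. By \eqref{eq:hess} with $\kappa=1/2$, $\|\bar H_X-I\|\le\Delta^2/6$. Also $\delta_R(m,y)\le r_\alpha\le\Delta$. Therefore
\[
d_H(\Log_mD_\alpha,K_\alpha)\le\Delta^3/6 .
\]
Since $r_\alpha^3\le s_\alpha^3\le2\Delta^3$, the set $\Log_mC_\alpha$ contains $K_\alpha$ and lies within $\Delta^3/3$ of it. Thus $d_H(\Log_mC_\alpha,\Log_mD_\alpha)\le\Delta^3/2$.

Both regions contain $m$ and lie in the ball of radius $2^{1/3}\Delta$ about it, so $d_H(C_\alpha,D_\alpha)\le2\Delta$. For $\Delta\ge2$ this is the asserted bound. For $\Delta<2$, the Lipschitz constant of $\Exp_m$ on that ball is at most $\sinh(1.8)/1.8<2$, which gives $d_H(C_\alpha,D_\alpha)\le\Delta^3$.

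The regions of a depth satisfying \textbf{P.3} are star-shaped about the mean. The second assertion therefore follows from Theorem \ref{thm:neg}(ii), because $\ell(\Delta)/\min\{\Delta^3,2\Delta\}$ is bounded away from zero on $(0,\infty)$.
\end{proof}

\end{document}
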